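# A Short Proof of Strong Convergence of the Inertial Popov Subgradient Extragradient Method for Strongly Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wairojjana, ur Rehman, Pakkaranang and Khanpanuk proved strong convergence of an inertial Popov subgradient extragradient method with vanishing, non-summable step sizes $\lambda_n$. Their bifunction is strongly pseudomonotone, of Lipschitz type, and convex and subdifferentiable in its second variable. We give a short proof of their theorem: from some index on, each iteration divides one nonnegative energy by at least $1+c\lambda_n$, with $c>0$ fixed. Like the original proof, ours needs the half-spaces of the method to contain the solution, which the usual choice of subgradient guarantees. The argument also gives a rate, raises the bound on the inertial parameters from $\sqrt5-2$ to $1/3$, and removes the monotonicity conditions on the inertial and relaxation parameters.

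**Keywords.** Equilibrium problem; Strong pseudomonotonicity; Popov's method; Inertia; Lyapunov function

**MSC.** 65K15; 47H05; 47J25

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space and $\mathbb C\subset\mathbb H$ is nonempty, closed and convex. A bifunction $f:\mathbb H\times\mathbb H\to\mathbb R$ is called

(i) *strongly pseudomonotone* on $\mathbb C$, with modulus $\gamma>0$, if
$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2,\qquad\forall\,x,y\in\mathbb C;$$

(ii) of *Lipschitz type* on $\mathbb H$, with constants $c_1,c_2>0$, if
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2,\qquad\forall\,x,y,z\in\mathbb H.$$

We write $EP(f,\mathbb C)$ for the solution set of the *equilibrium problem* [4, 12]:
$$\text{find }p^*\in\mathbb C\text{ such that }f(p^*,y)\ge0,\qquad\forall\,y\in\mathbb C.\tag{EP}$$

Convex minimization, variational inequalities and Nash games can all be put in this form. Hieu [7] solved the strongly pseudomonotone case by a version of Popov's method [14] whose positive step sizes satisfy
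$$(\mathrm{Cd1}):\ \lim_{n\to\infty}\lambda_n=0,\qquad(\mathrm{Cd2}):\ \sum_{n=1}^\infty\lambda_n=+\infty.$$
Such steps can be chosen without knowing $\gamma$, $c_1$ or $c_2$. Following an idea of Censor, Gibali and Reich [5], one of Popov's two subproblems can be solved over a half-space instead of $\mathbb C$; see [10]. Wairojjana, ur Rehman, Pakkaranang and Khanpanuk [16] combined these ingredients with inertial parameters $\vartheta_n$ and relaxation parameters $\beta_n$. Their Theorem 3.2 gives strong convergence when $\vartheta_n$ is non-decreasing with $0\le\vartheta_n\le\vartheta<\sqrt5-2$, and $\beta_n$ is non-increasing with $0<\beta\le\beta_n\le1$.

The proof in [16] has several stages. It shows that an auxiliary sequence decreases, bounds the iterates by unrolling a recursion, and proves that several series converge. A lemma of Alvarez and Attouch [1] then shows that $\lim\|x_n-p^*\|$ exists, and a lower-limit argument shows that this limit is zero. The closest proofs we know concern simpler algorithms. Hieu [8, Theorem 4.1] follows the same plan for an inertial method with one subproblem. Vinh [15, Theorem 4.1] uses summation and a lower limit for the golden ratio method.

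We replace all these stages by one inequality,
$$\Bigl(1+\tfrac12\beta\gamma\lambda_n\Bigr)E_{n+1}\le E_n\qquad\text{for all large }n,$$
where $E_n\ge\frac12\|x_n-p^*\|^2$ is an explicit quadratic energy. We measure every error against a single quantity $D_n$, the sum of four squared increments. The energy drops by a fixed multiple of $D_n$, while the errors total only $O(\sqrt{\lambda_n})D_n$. The surplus turns descent into contraction. The assumptions on $f$, $\lambda_n$ and the half-spaces are those used in [16]. For the other parameters we need only $0\le\vartheta_n\le\vartheta<1/3$ and $0<\beta\le\beta_n\le1$.

Several ingredients are borrowed. The two inequalities that begin the proof of Lemma 3.1 are standard and also appear in [16]. The threshold $1/3$ goes back to [1]. The weights $t_n$ in the energy are, up to an additive constant, those of Attouch and Cabot [2]. Contraction estimates were obtained for Hieu's method, either without inertia or with constant parameters [8, Remark 4.5 and Theorem 5.2], and for inertial iterations of quasi-contractions [11]. Our contribution is estimate (3) below and an energy that turns it into a contraction for the method of [16].

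Section 2 recalls one textbook fact. Section 3 states the algorithm and proves the theorem. Section 4 treats variational inequalities, and Section 5 concludes.

## 2. Preliminaries

For a convex function $h:\mathbb H\to\mathbb R$ and a point $z$ of a closed convex set $\Omega$, the *subdifferential* and the *normal cone* are
$$\partial h(z)=\{v\in\mathbb H:h(q)-h(z)\ge\langle v,q-z\rangle\ \ \forall q\in\mathbb H\},$$
$$N_\Omega(z)=\{u\in\mathbb H:\langle u,q-z\rangle\le0\ \ \forall q\in\Omega\}.$$
We write $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot)$ at $y$, and $P_\Omega$ for the projection onto $\Omega$. A convex function that is subdifferentiable on all of $\mathbb H$ is lower semicontinuous, hence continuous. Fermat's rule and the subdifferential sum rule therefore give the following.

**Lemma 2.1** (see [3]). *Let $h:\mathbb H\to\mathbb R$ be convex and subdifferentiable, let $\Omega\subset\mathbb H$ be nonempty, closed and convex, and let $w\in\mathbb H$ and $\lambda>0$. Then $\lambda h+\frac12\|w-\cdot\|^2$ has a unique minimizer $z$ on $\Omega$, and $w-\lambda v-z\in N_\Omega(z)$ for some $v\in\partial h(z)$. In particular,*
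$$\langle w-z,q-z\rangle\le\lambda\,[h(q)-h(z)],\qquad\forall\,q\in\Omega.$$

## 3. Main Results

We keep the hypotheses of [16] on the bifunction.

**Assumption 1.**

(C1) $f(x,x)=0$ for $x\in\mathbb C$, and $f$ is strongly pseudomonotone on $\mathbb C$ with modulus $\gamma$.

(C2) $f$ is of Lipschitz type on $\mathbb H$ with constants $c_1,c_2$.

(C3) For every $x\in\mathbb H$, the function $f(x,\cdot)$ is convex and subdifferentiable on $\mathbb H$.

**Algorithm 1** ([16], with a wider range of parameters).

*Initialization.* Take $\lambda_n>0$ satisfying (Cd1) and (Cd2), and parameters
$$0\le\vartheta_n\le\vartheta<\tfrac13,\qquad0<\beta\le\beta_n\le1.\tag{1}$$
Take any $x_0,x_1,y_0\in\mathbb H$. (In [16], $x_1$ comes from a preliminary proximal step, which plays no role here.) For $n\ge1$, perform the following steps.

*Step 1.* Put $w_n=x_n+\vartheta_n(x_n-x_{n-1})$ and
$$y_n=\operatorname*{argmin}_{y\in\mathbb C}\Bigl\{\lambda_nf(y_{n-1},y)+\tfrac12\|w_n-y\|^2\Bigr\}.$$

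*Step 2.* Take $v_{n-1}\in\partial_2f(y_{n-1},y_n)$ such that the set
$$H_n=\{z\in\mathbb H:\langle w_n-\lambda_nv_{n-1}-y_n,\,z-y_n\rangle\le0\}$$
contains $\mathbb C$. Lemma 2.1 provides such a subgradient.

*Step 3.* Put
$$z_n=\operatorname*{argmin}_{y\in H_n}\Bigl\{\lambda_nf(y_n,y)+\tfrac12\|w_n-y\|^2\Bigr\},\qquad x_{n+1}=(1-\beta_n)w_n+\beta_nz_n.$$

The choice in Step 2 is the usual one (see, for example, [9, Algorithm 3.3]), and it is automatic when $f(y_{n-1},\cdot)$ is differentiable. It is implicit in [16], where the passage from (5) to (9) uses $p^*\in H_n$. Our convergence proof also needs only $p^*\in H_n$. Neither proof addresses subgradients for which this fails.

In [16] the method stops if $x_{n+1}=w_n=y_n$. In that case $z_n=y_n$, and Lemma 2.1 gives $f(y_n,q)\ge0$ on $H_n\supset\mathbb C$, so $y_n$ solves (EP). We therefore consider infinite sequences.

For $n\ge1$, set
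$$d_n=x_n-x_{n-1},\qquad b_n=x_n-y_{n-1},\qquad D_n=\|d_n\|^2+\|d_{n+1}\|^2+\|b_n\|^2+\|b_{n+1}\|^2.$$
The definitions of $w_n$ and $x_{n+1}$ give
$$\beta_n(w_n-z_n)=w_n-x_{n+1}=\vartheta_nd_n-d_{n+1}.\tag{2}$$

**Lemma 3.1.** *Let Assumption 1 hold and let $p^*\in EP(f,\mathbb C)$. Then the iterates of Algorithm 1 satisfy, for all $n\ge1$,*
$$\langle w_n-z_n,\,x_{n+1}-p^*\rangle\ge\gamma\lambda_n\|y_n-p^*\|^2+\|b_{n+1}\|^2-\varepsilon_nD_n,\tag{3}$$
*where $\varepsilon_n=M(\lambda_n+\sqrt{\lambda_n})$ and $M=4(1+c_1+c_2)/\beta^2$.*

*Proof.* Write $g=w_n-z_n$ and $e=z_n-y_n$. Then
$$b_{n+1}=(1-\beta_n)g+e,\qquad y_n-y_{n-1}=d_{n+1}+b_n-b_{n+1}.$$
Together with (2), these identities express $g$, $e$ and $y_n-y_{n-1}$ as combinations of $d_n,d_{n+1},b_n,b_{n+1}$ with coefficients of absolute value at most $1/\beta$. Each therefore has squared norm at most $4D_n/\beta^2$, and so
$$\|g\|^2\le MD_n,\qquad c_1\|y_n-y_{n-1}\|^2+c_2\|e\|^2\le MD_n.\tag{4}$$

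Let $q\in H_n$. Lemma 2.1, applied to $z_n$, gives
$$\langle g,\,q-y_n-e\rangle\le\lambda_n[f(y_n,q)-f(y_n,z_n)].$$
Since $z_n\in H_n$ and $v_{n-1}$ is a subgradient,
$$\langle g+e,\,e\rangle\le\lambda_n\langle v_{n-1},e\rangle\le\lambda_n[f(y_{n-1},z_n)-f(y_{n-1},y_n)].$$
Adding these inequalities and using (C2) and (4), we obtain
$$\|e\|^2+\langle g,\,q-y_n\rangle\le\lambda_nf(y_n,q)+M\lambda_nD_n.\tag{5}$$

We use (5) twice. The choice $q=y_n$ gives $\|e\|^2\le M\lambda_nD_n$, so $\|g\|\|e\|\le M\sqrt{\lambda_n}\,D_n$. Hence
$$\begin{aligned}
\langle g,b_{n+1}\rangle-\|b_{n+1}\|^2&=\langle\beta_ng-e,\,(1-\beta_n)g+e\rangle\\
&=\beta_n(1-\beta_n)\|g\|^2+(2\beta_n-1)\langle g,e\rangle-\|e\|^2\\
&\ge-M\sqrt{\lambda_n}\,D_n-\|e\|^2.
\end{aligned}\tag{6}$$
Next take $q=p^*$. Since $f(p^*,y_n)\ge0$, condition (C1) gives $f(y_n,p^*)\le-\gamma\|y_n-p^*\|^2$. Thus
$$\langle g,\,y_n-p^*\rangle\ge\gamma\lambda_n\|y_n-p^*\|^2+\|e\|^2-M\lambda_nD_n.\tag{7}$$
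Because $x_{n+1}-p^*=b_{n+1}+(y_n-p^*)$, the sum of (6) and (7) is (3). $\square$

**Theorem 3.2.** *Let Assumption 1 hold and let $p^*\in EP(f,\mathbb C)$. Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ of Algorithm 1 converge strongly to $p^*$. Moreover, there are $n_0\ge1$ and $A\ge0$ such that*
$$\|x_n-p^*\|^2\le A\prod_{k=n_0}^{n-1}\Bigl(1+\tfrac12\beta\gamma\lambda_k\Bigr)^{-1},\qquad\forall\,n>n_0.\tag{8}$$

*Proof.* Put $t_n=\vartheta_n+\vartheta_n\vartheta_{n+1}+\vartheta_n\vartheta_{n+1}\vartheta_{n+2}+\cdots$. By (1),
$$t_n=\vartheta_n(1+t_{n+1}),\qquad0\le t_n\le\tau:=\frac{\vartheta}{1-\vartheta}<\frac12.$$
Define
$$E_n=\|x_n-p^*\|^2+2t_n\langle x_n-p^*,d_n\rangle+\tfrac12\|d_n\|^2+\beta\|b_n\|^2.$$
The cross term has absolute value at most $\frac12\|x_n-p^*\|^2+\frac12\|d_n\|^2$. Using also $\|x_{n+1}-p^*\|^2\le2\|y_n-p^*\|^2+2\|b_{n+1}\|^2$, we get
$$E_n\ge\tfrac12\|x_n-p^*\|^2+\beta\|b_n\|^2,\qquad E_{n+1}\le4\bigl(\|y_n-p^*\|^2+D_n\bigr).\tag{9}$$

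Substituting $x_n-p^*=(x_{n+1}-p^*)-d_{n+1}$ in $E_n$ gives the identity
$$\begin{aligned}
E_n-E_{n+1}={}&2\bigl\langle t_nd_n-(1+t_{n+1})d_{n+1},\,x_{n+1}-p^*\bigr\rangle\\
&+\Bigl[\tfrac12\|d_n\|^2+\tfrac12\|d_{n+1}\|^2-2t_n\langle d_n,d_{n+1}\rangle\Bigr]+\beta\|b_n\|^2-\beta\|b_{n+1}\|^2.
\end{aligned}$$
By (2) and the recursion for $t_n$, the first term is the left side of (3) multiplied by $2(1+t_{n+1})\beta_n$, a number in $[2\beta,3]$. That term is therefore at least
$$2\beta\gamma\lambda_n\|y_n-p^*\|^2+2\beta\|b_{n+1}\|^2-3\varepsilon_nD_n.$$
The square bracket is at least $(\frac12-\tau)(\|d_n\|^2+\|d_{n+1}\|^2)$. With $\delta=\min\{\beta,\frac12-\tau\}>0$, it follows that
$$E_n-E_{n+1}\ge2\beta\gamma\lambda_n\|y_n-p^*\|^2+(\delta-3\varepsilon_n)D_n.$$

By (Cd1), there is $n_0$ such that $\delta-3\varepsilon_n\ge2\beta\gamma\lambda_n$ for all $n\ge n_0$. For these $n$, the upper bound in (9) gives
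$$E_n-E_{n+1}\ge2\beta\gamma\lambda_n\bigl(\|y_n-p^*\|^2+D_n\bigr)\ge\tfrac12\beta\gamma\lambda_nE_{n+1}.$$
Hence $E_n\le E_{n_0}\prod_{k=n_0}^{n-1}(1+\frac12\beta\gamma\lambda_k)^{-1}$, which tends to zero by (Cd2). The lower bound in (9) now gives (8) with $A=2E_{n_0}$, as well as $x_n\to p^*$ and $b_n\to0$. Finally, $y_n=x_{n+1}-b_{n+1}\to p^*$ and $w_n=x_n+\vartheta_nd_n\to p^*$. $\square$

Since $\sqrt5-2<1/3$, this contains [16, Theorem 3.2]. For the steps $\lambda_n=1/(n+1)$ used in the experiments of [16], estimate (8) gives $\|x_n-p^*\|^2=O(n^{-\beta\gamma/2})$.

The existence of a solution is assumed in [16, Lemma 3.1], although the theorem there does not repeat the assumption. For completeness we show that it is automatic. This is independent of the convergence proof. The argument is the classical one of Knaster–Kuratowski–Mazurkiewicz and Minty type; compare Muu and Quy [13].

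**Proposition 3.3.** *Under Assumption 1, problem* (EP) *has exactly one solution.*

*Proof.* We use Fan's lemma [6]: if compact sets $S(y)$, $y\in\mathbb C$, in a Hausdorff topological vector space satisfy $\operatorname{conv}\{u_1,\dots,u_k\}\subset\bigcup_iS(u_i)$ for all $u_1,\dots,u_k\in\mathbb C$, then they have a common point.

By (C3), the sets $S(y)=\{x\in\mathbb C:f(y,x)+\gamma\|x-y\|^2\le0\}$ are closed, convex and bounded, hence weakly compact. Suppose a convex combination $x=\sum\alpha_iu_i$ lies in no $S(u_i)$. Then (C1) gives $f(x,u_i)<0$ for all $i$, contradicting $0=f(x,x)\le\sum\alpha_if(x,u_i)$. So some $p\in\mathbb C$ satisfies $f(y,p)\le0$ for all $y\in\mathbb C$.

Given $y\in\mathbb C$ and $s\in(0,1]$, put $u=p+s(y-p)$. By (C2) and convexity,
$$0=f(p,p)\le f(p,u)+f(u,p)+(c_1+c_2)\|u-p\|^2\le sf(p,y)+(c_1+c_2)s^2\|y-p\|^2.$$
Dividing by $s$ and letting $s\downarrow0$ shows that $p$ solves (EP). Any solution $p'$ satisfies $0\le f(p',p)\le-\gamma\|p-p'\|^2$, so $p'=p$. $\square$

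## 4. Application to Variational Inequality Problem

Let $F:\mathbb C\to\mathbb H$ be $L$-Lipschitz and strongly pseudomonotone with modulus $\gamma>0$, that is,
$$\langle F(x),y-x\rangle\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle\ge\gamma\|x-y\|^2,\qquad\forall\,x,y\in\mathbb C.$$
The variational inequality problem asks for $p^*\in\mathbb C$ with $\langle F(p^*),y-p^*\rangle\ge0$ for all $y\in\mathbb C$.

**Corollary 4.1.** *Let $F$ be as above, and let the parameters satisfy* (1), (Cd1) *and* (Cd2). *Starting from $x_0,x_1\in\mathbb H$ and $y_0\in\mathbb C$, define*
$$\begin{aligned}
w_n&=x_n+\vartheta_n(x_n-x_{n-1}),\qquad y_n=P_{\mathbb C}\bigl(w_n-\lambda_nF(y_{n-1})\bigr),\\
H_n&=\{z\in\mathbb H:\langle w_n-\lambda_nF(y_{n-1})-y_n,\,z-y_n\rangle\le0\},\\
x_{n+1}&=(1-\beta_n)w_n+\beta_nP_{H_n}\bigl(w_n-\lambda_nF(y_n)\bigr).
\end{aligned}$$
*Then the variational inequality has a unique solution $p^*$, the sequences $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ converge strongly to it, and* (8) *holds.*

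*Proof.* Take $f(x,y)=\langle F(P_{\mathbb C}x),y-x\rangle$. Conditions (C1) and (C3) are immediate. Condition (C2) holds with $c_1=c_2=L/2$, because
$$f(x,z)-f(x,y)-f(y,z)=\langle F(P_{\mathbb C}x)-F(P_{\mathbb C}y),\,z-y\rangle\le L\|x-y\|\|y-z\|.$$
The only subgradient is $v_{n-1}=F(y_{n-1})$, and completing the square turns the two subproblems of Algorithm 1 into the displayed projections. Apply Proposition 3.3 and Theorem 3.2. $\square$

## 5. Conclusion

The convergence theorem of [16] follows from one proximal inequality, tested at $y_n$ and at $p^*$, and one energy identity. No preliminary boundedness or summability of the iterates is needed, and no lemma on real sequences is invoked. Under Assumption 1, with steps satisfying (Cd1) and (Cd2) and the usual half-spaces, the same argument covers all parameters satisfying (1) and gives the rate (8). We do not claim that this rate or the bound $1/3$ is optimal.
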